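# Exact Stochastic Complexity of Bayesian Networks with Many Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks with hidden nodes are standard tools for clustering and diagnosis. They are singular models, so the number of parameters does not determine their stochastic complexity. For networks with several independent hidden nodes, Yamazaki and Watanabe proved an upper bound. In this paper, we determine the stochastic complexity of these networks up to a bounded term, provided that sufficiently many observable nodes distinguish the true hidden states. For a positive bounded prior, the learner may have any number of hidden nodes and states, and the earlier bound is strict for every redundant learner. For Dirichlet priors, we express the coefficient through a linear program, which we solve for binary hidden nodes. A learner with $J$ redundant binary nodes has $J$ phase transitions in the hyperparameter. These results give the penalty that should replace that of BIC.

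## 1 Introduction

Hidden nodes let a Bayesian network explain dependence among observations by unobserved causes. The number of causes is rarely known, so the learner is usually larger than the true network. The true parameters then form a set with singularities, and the Laplace approximation behind BIC fails [11].

Let us see by an example what is special about having several hidden nodes. Suppose that the true network has none and the learner has $J$ binary ones. With $n$ samples, distributions are resolved to accuracy $\epsilon=n^{-1/2}$. If each hidden node takes its second state with probability $\epsilon^{1/m}$, then every joint state with at least $m$ second states has probability at most $\epsilon$. The parameters attached to these joint states are unconstrained. Thus there are many intermediate ways between deleting a node and using it fully. We shall prove that each of them determines the stochastic complexity for some range of priors.

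Yamazaki and Watanabe [15] obtained an upper bound for networks in which independent hidden nodes are parents of all observable nodes. Upper bounds on the variational free energy of these networks were given in [10]. The exact results that we know for this family concern one hidden node. Rusakov and Geiger [9] solved the case of binary nodes, and Zwiernik [16] extended the analysis to trees. For one hidden node, binary observable nodes and Dirichlet priors, Yamazaki and Kaji [14] found an upper bound with one phase transition, which is exact when one state is redundant. Two-component multinomial mixtures have a similar transition [12]. Rousseau and Mengersen [8] described the corresponding change in the posterior of general mixtures.

In this paper, we prove matching upper and lower bounds for any number of hidden nodes. The main work is the lower bound, which requires control of every parameter that realizes the true distribution. We use volume estimates in place of a resolution of singularities. Three general ideas are borrowed: characteristic functions bound concentration [4], convolution improves the singularities of polynomial maps [5], and monomial integrals reduce to linear programs [1], [2].

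## 2 Bayesian Learning and Volume

In this section, we define the stochastic complexity and reduce it to a volume. Then we collect three elementary tools.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$. Constants may depend on the learner, the true distribution and the prior. They do not depend on the scales $n,\epsilon,\delta$ or on the learner's parameter. We put $\langle z\rangle=\max(1,|z|)$, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.1 Bayesian Learning and Stochastic Complexity

Let $X_1,\dots,X_n$ be independent samples from a positive distribution $q$ on a set of $D+1$ points. For a learner $p(x|w)$ with prior $\varphi(w)$, the average stochastic complexity is

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)\,dw .$$

The Bayesian generalization error equals $F(n+1)-F(n)$.

### 2.2 Stochastic Complexity and Volume

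Let $V(\epsilon)$ be the prior probability of $\{w;\ \|p(\cdot|w)-q\|\le\epsilon\}$. The following relation is standard [11]. We include a proof that allows $p$ to vanish.

**(Proposition. 1)** Let $\lambda,\Delta\ge0$. If $V(\epsilon)\gtrsim\epsilon^{2\lambda}\log^\Delta(1/\epsilon)$ for small $\epsilon$, then

$$F(n)\le\lambda\log n-\Delta\log\log n+O(1).$$

The statement also holds with both inequalities reversed.

(Proof) Restrict the integral to $\|p-q\|\le n^{-1/2}$, where $KL(q\|p)\lesssim1/n$. Jensen's inequality gives $F(n)\le-\log V(n^{-1/2})+O(1)$.

Conversely, let $\hat q$ be the empirical distribution. By Pinsker's inequality,

$$\frac1n\sum_i\log\frac{q(X_i)}{p(X_i|w)}=KL(\hat q\|p)-KL(\hat q\|q)\ge\frac14\|p-q\|^2-2KL(\hat q\|q).$$

The $\chi^2$ bound gives $E\,KL(\hat q\|q)\le D/n$. Hence $F(n)\ge-2D-\log\sum_{k\ge1}e^{-(k-1)^2/4}V(k/\sqrt n)$, which proves the reverse statement. (End of Proof)

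### 2.3 Basic Properties

**(Proposition. 2)** Let $\Psi$ be a maximum of finitely many affine functions on $[0,\infty)^d$ that tends to infinity with $|s|$. Let $\Lambda$ be its minimum, and let $\Delta$ be the dimension of its polytope $P$ of minimizers. Then

$$u^d\int e^{-u\Psi(s)}ds\asymp e^{-u\Lambda}u^\Delta\qquad(u\to\infty).$$

Indeed, Hoffman's error bound for linear inequalities [7] gives $\Psi(s)-\Lambda\asymp\mathrm{dist}(s,P)$, and the points of the orthant within a small distance $h$ of $P$ have volume $\asymp h^{d-\Delta}$.

**(Proposition. 3)** Let $\kappa_1\ge\dots\ge\kappa_d\ge\kappa_{d+1}=1$ and $E(\ell)=\sum_{i\le\ell}e_i$. Then

$$\prod_i\kappa_i^{-e_i}=\prod_\ell(\kappa_\ell/\kappa_{\ell+1})^{-E(\ell)}.$$

Thus the product is nonincreasing in each partial sum $E(\ell)$.

**(Proposition. 4)** Let $G(\tau,z)\in\mathbb R^d$ be smooth, with $G(0,z_0)=0$ and $\partial_zG(0,z_0)$ onto. In a small fixed neighborhood of $z_0$, the set $\{z;\ |G(\tau,z)|\le h\}$ has volume $\asymp h^d$, uniformly for small $\tau$ and $0<h\le1$. This follows from the implicit function theorem.

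## 3 Main Results

In this section, we define the networks and state three theorems.

### 3.1 Bayesian Networks

The learner has $K$ independent hidden nodes, with $T_k\ge2$ states, and $N$ observable nodes, with $Y_j\ge2$ states. We call a joint hidden state $i=(i_1,\dots,i_K)$ a *cell*. The learner is

$$p(x|a,b)=\sum_i\omega_i f(x|b_i),\qquad \omega_i=\prod_{k=1}^Ka_{ki_k},\qquad f(x|b_i)=\prod_{j=1}^Nb_{ijx_j},$$

where all $a_k$ and $b_{ij}$ are probability vectors. Put

$$L=\prod_kT_k,\qquad t=\sum_k(T_k-1),\qquad M=\sum_j(Y_j-1),\qquad D=\prod_jY_j-1 .$$

We identify $b_{ij}$ with its $Y_j-1$ free coordinates, and call $b_i\in\mathbb R^M$ the *table* of cell $i$. Let $y=\max_j(Y_j-1)$ and $N_*=M/y$. Then $N_*\le N$, with equality when all $Y_j$ are equal.

### 3.2 Main Results

We use three conditions.

(A1) The true distribution is a network of the same form with $H\le K$ hidden nodes, which have $2\le S_k\le T_k$ states. All its probabilities $a^*,b^*$ are positive. Put $S_k=1$ for $k>H$, and

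$$r=\prod_kS_k,\qquad\sigma=\sum_k(S_k-1),\qquad q=\sum_{\gamma=1}^r\pi_\gamma f(\cdot|b^*_\gamma).$$

We call the true cells $\gamma$ *classes*.

(A2) The prior satisfies $\varphi(a,b)\asymp\varphi_0(a)=\prod_{k,i}a_{ki}^{\alpha_k-1}$, where $\alpha_k>0$. Put $\bar\alpha=\max(1,\alpha_1,\dots,\alpha_K)$.

(A3) For each observable node $j$, the vectors $b^*_{1j},\dots,b^*_{rj}$ are distinct.

A *shape* is an integer vector $R$ with $1\le R_k\le T_k$. We write $|R|=\sum_k(R_k-1)$. A *labelling* is a map from cells to classes. Let $\mathcal C$ be the set of shapes $R$ for which some labelling sends some positive product distribution on $\prod_k\{1,\dots,R_k\}$ to $\pi$. Let $\mathcal C_0$ consist of those with $\prod_kR_k=r$. It contains $S$. Define

$$\nu=rM+\min_{R\in\mathcal C_0}\Big\{|R|+\sum_k\alpha_k(T_k-R_k)\Big\}.$$

**Theorem 1** *Assume (A1)–(A3) and one of the following:*

*(i) $\bar\alpha=1$ and $N_*\ge20r(r+5)$;*

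*(ii) $\bar\alpha\le M/(6r)$ and $N_*\ge20(r+t)(r+5)$.*

*Then*

$$F(n)=\tfrac12\min(\nu,D)\log n-\mathbf 1\{\nu=D\}\log\log n+O(1).$$

*In particular, if all $\alpha_k=1$, the coefficient of $\log n$ is*

$$\frac12\min\Big\{M\prod_{k=1}^HS_k+\sum_{k=1}^K(T_k-1),\ \prod_{j=1}^NY_j-1\Big\}.\tag{1}$$

(Remark. 1) Condition (i) does not restrict $K$ or $T_k$. The bound $F(n)\le\frac\nu2\log n+O(1)$ needs neither (A3) nor any condition on $N$.

To treat all hyperparameters, define for $s=(s_{ki})$

$$\Psi(s)=\sum_{k,i}\alpha_ks_{ki}+\frac M2\sum_{(i_1,\dots,i_K)}\Big(1-\sum_ks_{ki_k}\Big)_+ .$$

Let $\Lambda(R)$ be the minimum of $\Psi$ over $s\ge0$ with $s_{ki}=0$ for $i\le R_k$. This is a linear program. Let $\Delta(R)$ be the dimension of its set of minimizers. Put $\Lambda^*=\min_{R\in\mathcal C}\Lambda(R)$, and let $\Delta^*$ be the largest $\Delta(R)$ among the $R\in\mathcal C$ that attain $\Lambda^*$.

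**Theorem 2** *Assume (A1)–(A3) and $N_*\ge(r+2)(L+6)$. Let the $\alpha_k$ be arbitrary, and put*

$$\lambda=\frac12\Big(\frac{rM}2+\sigma+\Lambda^*\Big).$$

*(a) If $H\le1$, or if all $T_k=2$, then for almost every $a^*$,*

$$F(n)=\lambda\log n-\Delta^*\log\log n+O(1).$$

*(b) If $\Lambda^*$ is attained at a permutation of $S$, then $F(n)=\lambda\log n+O(\log\log n)$, except for a null set of $a^*$. The hypothesis holds for almost every $a^*$ when $T_1=\dots=T_K=S_1=\dots=S_H$.*

*(c) In every case, $|F(n)-\lambda\log n|\le\frac t2\log n+O(\log\log n)$.*

For binary hidden nodes, the answer has a closed form. Let $J=K-H\ge1$ and $A_0=0$. For $1\le m\le J$, put

$$A_m=\frac{rM}2\sum_{j=0}^{m-1}\binom{J-1}j,\qquad L_m=r\sum_{j=0}^m\binom Jj .$$

**Theorem 3** *Assume (A1)–(A3), with all $T_k=2$ and all $\alpha_k=\alpha$. Suppose that $A_{m-1}<\alpha\le A_m$ and $N_*\ge20(r+5)L_m$. Then for almost every $a^*$, we have $F(n)=\lambda\log n-\Delta\log\log n+O(1)$, where*

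$$2\lambda=\frac{rM}2+H+\frac{\alpha J}m+\frac{rM}2\sum_{j=0}^{m-1}\binom Jj\Big(1-\frac jm\Big),$$

$$\Delta=\begin{cases}J&(\alpha=A_m),\\ J-1&(\alpha<A_m,\ m=J),\\0&(\alpha<A_m,\ m<J).\end{cases}$$

*If $\alpha>A_J$ and $N_*\ge20(r+5)L$, the expansion holds with $2\lambda=H+(r+L)M/2$ and $\Delta=0$.*

(Remark. 2) For fixed $r$ and $m$, the required number of observable nodes is polynomial in $K$, although there are $2^K$ cells.

## 4 Proof of Main Theorems

Lemmas 1–3 integrate out the tables of a limited number of cells. Lemmas 4 and 5 treat the remaining cells. We then integrate over $a$.

We extend $f(x|z)$ as a polynomial to the cube $B=[-1,2]^M$. For $\omega\in[0,1]^m$, not necessarily summing to one, define

$$U(\omega,\epsilon)=\Big\{b\in B^m;\ \Big\|\sum_i\omega_if(\cdot|b_i)-q\Big\|\le\epsilon\Big\},\qquad d(\omega)=\min_c\max_\gamma\Big|\sum_{c(i)=\gamma}\omega_i-\pi_\gamma\Big|,$$

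where $c$ runs over labellings. A function $g(z)$ that is affine in each block $z_j$ is a linear combination of the functions $f(x|z)$. Hence, on $U(\omega,\epsilon)$,

$$\sum_i\omega_ig(b_i)=\sum_\gamma\pi_\gamma g(b^*_\gamma)+O(\epsilon).\tag{2}$$

**Lemma 1** *Let $N\ge r(m+6)$ and $b\in U(\omega,\epsilon)$. There is a labelling $c$ such that, with $u_i=b_i-b^*_{c(i)}$, for all $\gamma$ and $j\ne j'$,*

$$\sum_{c(i)=\gamma}\omega_i=\pi_\gamma+O(\epsilon),\qquad\sum_{c(i)=\gamma}\omega_iu_i=O(\epsilon),\qquad\sum_{c(i)=\gamma}\omega_iu_{ij}u_{ij'}^{\top}=O(\epsilon).\tag{3}$$

(Proof of Lemma 1)

By (A3), there is a linear function $\theta_j(z)$ of the block $z_j$ whose values $\theta_{j\gamma}=\theta_j(b^*_\gamma)$ are at mutual distance at least 2. For a tuple $I=(j_1,\dots,j_r)$ of distinct nodes, put

$$g_I(z)=\prod_\gamma\big(\theta_{j_\gamma}(z)-\theta_{j_\gamma\gamma}\big).$$

It vanishes at every $b^*_\gamma$. For disjoint $I,I'$, equation (2) gives $|\sum_i\omega_ig_I(b_i)g_{I'}(b_i)|\le C_1\epsilon$.

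Call $I$ bad if $\sum_i\omega_ig_I(b_i)^2>mC_1\epsilon$. If there were $m+1$ disjoint bad tuples, then $m+1$ vectors in $\mathbb R^m$ would have a strictly diagonally dominant Gram matrix, which is impossible. So deleting a maximal disjoint family of bad tuples removes at most $rm$ nodes and leaves no bad tuple.

Set aside $r-1$ of the remaining nodes. For each cell $i$, visit them in turn. At node $j$, eliminate a class $\gamma$, not yet eliminated, with $|\theta_j(b_i)-\theta_{j\gamma}|\ge1$. Let $c(i)$ be the surviving class.

Call the other remaining nodes good. There are at least $5(r-1)$ of them. For a good node $j$, form the tuple that assigns $j$ to $c(i)$, and assigns to each other class the node that eliminated it. This tuple is not bad, so

$$\omega_i\big(\theta_j(b_i)-\theta_{jc(i)}\big)^2\le mC_1\epsilon.\tag{4}$$

Now fix $\gamma,j,j'$. Choose three disjoint sets of $r-1$ good nodes that avoid $j$ and $j'$. On each set, take a product of $r-1$ affine factors in the $\theta$'s, one per node, that is 1 at $b^*_\gamma$ and 0 at the other true tables. Call these products $g_1,g_2,g_3$, and put

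$$g=g_1g_2+g_1g_3+g_2g_3-2g_1g_2g_3 .$$

As a polynomial in $(g_1,g_2,g_3)$, this has values 0 and 1 at $(0,0,0)$ and $(1,1,1)$, and zero gradient at both points. Taylor's theorem and (4) give $\omega_i|g(b_i)-\mathbf 1\{c(i)=\gamma\}|\lesssim\epsilon$ for every $i$.

Apply (2) to $g$, to $g\cdot(z_j-b^*_{\gamma j})$ and to $g\cdot(z_j-b^*_{\gamma j})(z_{j'}-b^*_{\gamma j'})^\top$. This gives (3). (End of Proof)

**Lemma 2** *Divide $M$ indices into groups of size at most $y$, and let $M\ge3dy$. The set of $(v_1,\dots,v_M)\in(\mathbb R^d)^M$ with $|v_l\cdot v_{l'}|\le1$ for all $l,l'$ in different groups has finite volume.*

(Proof of Lemma 2)

Choose pivots successively, each time taking the vector farthest from the span of the earlier pivots. Stop when that distance is at most 1. Let the distances be $\rho_1\ge\dots\ge\rho_h>1$, let $e_1,\dots,e_h$ be the Gram–Schmidt basis, and put $P=\prod_k\rho_k$.

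Every vector $v$ of the family satisfies $|v\cdot e_k|\le\rho_k$, and its component orthogonal to all pivots has length at most 1. If $v$ is in no pivot's group, its inner product with the $k$-th pivot gives

$$\rho_k|v\cdot e_k|\le1+\sum_{l<k}\rho_l|v\cdot e_l|.$$

By induction, $|v\cdot e_k|\le2^{k-1}/\rho_k$.

The case $h=0$ gives a bounded set. Otherwise, fix the pivot indices and a dyadic range for each $\rho_k$. Given the earlier pivots, the $k$-th pivot ranges over volume $\lesssim\rho_1\cdots\rho_{k-1}\rho_k^{d-k+1}$. So the pivots contribute $\lesssim P^{h+d-1}$. At most $hy-h$ other vectors share a group with a pivot, and each contributes $\lesssim P$. At least $M-hy$ vectors remain, and each contributes $\lesssim P^{-1}$.

The total is $\lesssim P^{d-1+2hy-M}\le P^{-1}$, which is summable over the dyadic ranges. (End of Proof)

**Lemma 3** *Let $m\ge r$ and $\omega_1\ge\dots\ge\omega_m$. If $N_*\ge(r+2)(m+6)$, then*

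$$\mathrm{vol}\,U(\omega,\epsilon)\lesssim\mathbf 1\{d(\omega)\le C\epsilon\}\ \epsilon^{rM}\prod_{i>r}\langle\omega_i/\epsilon\rangle^{-M/2}.$$

*If $\epsilon$ and $d(\omega)/\epsilon$ are small enough, the reverse inequality holds for the part of $U$ consisting of probability tables. This needs neither (A3) nor the condition on $N_*$.*

(Proof of Lemma 3)

The upper bound is trivial unless $\epsilon$ is small. Fix one of the finitely many labellings in Lemma 1. Call the heaviest cell of each class its leader. The leaders have weights $\asymp1$, and so do the first $r$ cells.

Consider one class, and denote its leader by $0$. Cells with $\omega_i\le\epsilon$ contribute $O(\epsilon)$ to (3) and range over a bounded set. Let $I$ be the set of the other non-leaders. By (3),

$$u_0=-\omega_0^{-1}\sum_{i\in I}\omega_iu_i+O(\epsilon),$$

so the leader contributes volume $\lesssim\epsilon^M$. Substitute this into the last equation of (3). For scalar coordinates $l,l'$ of different nodes, the vectors $v_l=(u_{il})_{i\in I}$ satisfy

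$$|v_l^\top Qv_{l'}|\le C\epsilon,\qquad Q=\mathrm{diag}(\omega_I)+\omega_I\omega_I^\top/\omega_0 .$$

We have $\det Q\ge\prod_{i\in I}\omega_i$. Lemma 2, applied to $(Q/C\epsilon)^{1/2}v_l$, bounds the volume of these variables by a constant times $\prod_{i\in I}(\epsilon/\omega_i)^{M/2}$. Multiplying over classes proves the upper bound.

For the lower bound, take a labelling that attains $d(\omega)$ and a small constant $\eta$. Let each non-leader satisfy $|u_i|\le\eta\langle\omega_i/\epsilon\rangle^{-1/2}$. Choose each leader so that $|\sum_{c(i)=\gamma}\omega_iu_i|\le\eta\epsilon$. These are probability tables, they have the required volume, and $\sum_i\omega_i|u_i|^2\lesssim\eta^2\epsilon$. By Taylor's theorem, the distance to $q$ is $\lesssim d(\omega)+\eta\epsilon$, and hence at most $\epsilon$. (End of Proof)

Let $\Phi(z)\in\mathbb R^D$ list the nonconstant monomials with at most one factor from each block $z_j$. When $\sum_i\omega_i=1$, we have $\|p-q\|\asymp|W|$, where

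$$W=\sum_i\omega_i\Phi(b_i)-\sum_\gamma\pi_\gamma\Phi(b^*_\gamma).$$

Fix a smooth density $\chi$ that is supported in $[-1,2]$ and positive on $[0,1]$. Let $z$ have independent coordinates with density $\chi$, and put $\phi(\xi)=E\exp(\sqrt{-1}\,\xi\cdot\Phi(z))$.

**Lemma 4** *For $0<\beta<1$, we have $|\phi(\xi)|\lesssim\langle\xi\rangle^{-\beta}$. If a positive integer $s$ satisfies $(M-y)/2-s\ge M/3$, then*

$$\int_{|\xi|\le\rho}|\phi(\xi)|^{2s}d\xi\lesssim\rho^D\langle\rho\rangle^{-sM/3}.$$

(Proof of Lemma 4)

For a scalar $z_1$ with density $\chi$, we have $E|c_1z_1+c_0|^{-\beta}\lesssim\max(|c_0|,|c_1|)^{-\beta}$. By induction on the number of variables, $E|P|^{-\beta}\lesssim\|P\|^{-\beta}$ for polynomials $P$ of degree at most one in each variable. Here $\|P\|$ is the norm of the coefficients.

Take a variable that occurs in a monomial of $P=\xi\cdot\Phi$ with the largest absolute coefficient, and let $\partial P$ be the derivative in it. Integrating this variable first gives

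$$|\phi(\xi)|\le E|\hat\chi(\partial P)|\lesssim E|\partial P|^{-\beta}\lesssim|\xi|^{-\beta}.$$

For the second claim, take a smooth compactly supported $g$ with $\hat g\ge0$ everywhere and $\hat g\ge1$ on the unit ball. Insert $\hat g(\xi/\rho)$ and use Fourier inversion. The integral is then $\lesssim\rho^D\Pr(|Z|\le C/\rho)$, where $Z$ is a sum of $s$ independent copies of $\Phi(z)$ minus $s$ further independent copies.

Divide the observable nodes into two sides, each with at least $(M-y)/2$ coordinates. Form disjoint packets of $s$ coordinates from each side. At least $M/(3s)$ packets can be formed. For one packet, the $s^2$ cross products appear in $Z$ as $X\Sigma X'^\top$. Here $X,X'$ are independent $s\times2s$ matrices, and $\Sigma$ is diagonal with entries $\pm1$.

Given $X$, this matrix has density $\lesssim\det(XX^\top)^{-s/2}$. The expectation of this bound is finite. Indeed, $\det(XX^\top)^{1/2}$ is the product of the distances from each row to the span of the earlier rows, and each span has codimension greater than $s$.

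The packets are independent. Thus at least $sM/3$ coordinates of $Z$ have a bounded joint density, and the claim follows. (End of Proof)

From now on, sort the cell weights decreasingly, append cells of weight zero as needed, and put $\kappa_i=\langle\omega_i/\delta\rangle$. The next lemma has no restriction on the size of the learner.

**Lemma 5** *Let $m\ge r$ and $N_*\ge20m(r+5)$. For a sufficiently large $C$, put*

$$\Gamma_m(a,\delta)=\mathbf 1\{d(\omega)\le C\delta\kappa_{m+1}\}\ \kappa_{m+1}^{-2r}\prod_{r<i\le m}\kappa_i^{-M/2}\prod_{i>m}\kappa_i^{-1}.$$

*Then, with $\delta$ running over $\epsilon,2\epsilon,4\epsilon,\dots$ up to 1,*

$$V(\epsilon)\lesssim\epsilon^D+\sum_\delta(\epsilon/\delta)^D\,\delta^{rM}\int\Gamma_m(a,\delta)\varphi_0(a)\,da.\tag{5}$$

(Proof of Lemma 5)

*Step 1: decomposition into scales.* Give all table coordinates independent densities $\chi$. For a suitable smooth compactly supported $g\ge0$, we have $V(\epsilon)\lesssim\int E\,g(W/\epsilon)\,\varphi_0\,da$.

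Fix a large integer $Q$. Take a smooth compactly supported $h$ with $\hat h(\xi)=1+O(|\xi|^Q)$, and put $h_k(v)=2^{-kD}h(2^{-k}v)$. With $k_0=\lfloor\log_2(1/\epsilon)\rfloor$,

$$g=(g-g*h_0)+\sum_{k=1}^{k_0}g*(h_{k-1}-h_k)+g*h_{k_0}.$$

The last term is $O(\epsilon^D)$. The others have the form $2^{-kD}\psi_k(2^{-k}v)$, where

$$\hat\psi_0=\hat g(1-\hat h),\qquad\hat\psi_k(\xi)=\hat g(2^{-k}\xi)\big(\hat h(\xi/2)-\hat h(\xi)\big).$$

The $\psi_k$ are supported in a common ball and satisfy $|\hat\psi_k(\xi)|\lesssim\min(|\xi|,|\xi|^{-1})^Q$ uniformly. It suffices to prove, for every such $\psi$,

$$|E\psi(W/\delta)|\lesssim\delta^{rM}\Gamma_m(a,\delta).\tag{6}$$

*Step 2: two estimates.* Let $m'$ be $4m$ or $20m$. Let $1/\eta$ be the number of cells after appending zeros, which we take to be at least $36m$. Condition on $b_1,\dots,b_{m'}$. The conditional expectation of $\psi(W/\delta)$ has absolute value

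$$\lesssim\int|\hat\psi(\xi)|\prod_{i>m'}|\phi(\omega_i\xi/\delta)|\,d\xi\lesssim\prod_{m'<i\le m'+16m}\kappa_i^{-M/6}\prod_{i>m'+16m}\kappa_i^{-1+\eta}.\tag{7}$$

To see the second inequality, work on a dyadic shell $|\xi|\asymp\rho$. For the first $16m$ factors, use Hölder's inequality and Lemma 4 with $s=8m$. This is allowed because $M\ge120my$. For the other factors, use the pointwise bound. Finally, $\langle\rho\omega_i/\delta\rangle\ge\min(1,\rho)\kappa_i$, so the sum over shells converges when $Q$ is large.

The conditional expectation vanishes unless $(b_1,\dots,b_{m'})$ lies in $U((\omega_1,\dots,\omega_{m'}),C\delta\kappa_{m'+1})$. Lemma 3 applies, since $(r+2)(20m+6)\le20m(r+5)$. So this event has probability

$$\lesssim\mathbf 1\{d(\omega)\le C\delta\kappa_{m+1}\}\,(\delta\kappa_{m'+1})^{rM}\prod_{r<i\le m'}(\kappa_i/\kappa_{m'+1})^{-M/2}.\tag{8}$$

Apart from the indicator, the product of (7) and (8) is $\delta^{rM}\prod_{i>r}\kappa_i^{-e_i}$, with partial sums

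$$E_{m'}(\ell)=\begin{cases}(\ell-r)M/2&(r<\ell\le m'),\\-rM+(\ell-m')M/6&(m'<\ell\le m'+16m),\\-rM+8mM/3+(1-\eta)(\ell-m'-16m)&(\ell>m'+16m).\end{cases}$$

*Step 3: the geometric mean.* Each estimate is weak just after its cutoff $m'$. We take the geometric mean of the two, whose partial sums are $\bar E=(E_{4m}+E_{20m})/2$. For $\ell\le m$, these agree with the partial sums of $\Gamma_m$. For $\ell>m$,

$$\bar E(\ell)-\frac{(m-r)M}2\ge\begin{cases}(\ell-m)M/2&(m<\ell\le4m),\\ mM/4&(4m<\ell\le20m),\\ mM/3+(\ell-36m)_+-1&(\ell>20m).\end{cases}$$

Since $M\ge120m$ and $m\ge r$, each line is at least $2r+\ell-m$. Proposition 3 now gives (6). (End of Proof)

We next integrate over $a$. The space of $a$ is compact, so for upper bounds it suffices to work near each point $a^0$. After renaming states, the positive entries of $a^0$ are those with $i\le R_k$, for some shape $R$. Call $e=(k,i)$ with $i>R_k$ a *vanishing state*, and put $\alpha_e=\alpha_k$.

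As coordinates, we use the $a_e$ and the vector $\bar a$ obtained by moving the mass of each vanishing state to state 1 of its node. There are $|R|$ free coordinates in $\bar a$. Near $a^0$,

$$\varphi_0\asymp\prod_ea_e^{\alpha_e-1},\qquad\omega_i\asymp\prod_{e\in i}a_e,\tag{9}$$

where $e\in i$ means that cell $i$ uses $e$. For fixed $\eta>0$, the substitution $a_e=\eta\epsilon^{s_e}$ and Proposition 2 give

$$\int_{0\le a_e\le\eta}\prod_i\Big\langle\epsilon^{-1}\prod_{e\in i}a_e\Big\rangle^{-M/2}\prod_ea_e^{\alpha_e-1}da_e\asymp\epsilon^{\Lambda(R)}\log^{\Delta(R)}(1/\epsilon).\tag{10}$$

**Lemma 6** *Under (A1) and (A2) alone, every $R\in\mathcal C$ satisfies*

$$V(\epsilon)\gtrsim\epsilon^{rM/2+|R|+\Lambda(R)}\log^{\Delta(R)}(1/\epsilon).$$

*In particular, $V(\epsilon)\gtrsim\epsilon^\nu$.*

(Proof of Lemma 6)

Take $a^0$ and a labelling that show $R\in\mathcal C$. Extend the labelling to all cells by treating each vanishing state as state 1. The class masses then depend only on $\bar a$. Hence $d(\omega)/\epsilon$ is small on a set of $\bar a$ of volume $\asymp\epsilon^{|R|}$.

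On this set the $r$ largest weights are $\asymp1$, so the expression in Lemma 3 is

$$\asymp\epsilon^{rM/2}\prod_{\text{all }i}\langle\omega_i/\epsilon\rangle^{-M/2}.\tag{11}$$

Now apply (10). For the last claim, take $R\in\mathcal C_0$ and all $s_e=1$. This gives $\Lambda(R)\le rM/2+\sum_k\alpha_k(T_k-R_k)$. (End of Proof)

(Proof of Theorem 1)

We have $M\le yN$ and $D+1\ge(y+1)2^{N-1}$. Hence, whenever $N\ge120$,

$$D\ge4MN.\tag{12}$$

*Upper bound on $V$.* Use Lemma 5 with $m=r$ in case (i), and with $m=r+t$ in case (ii). In both cases,

$$\Gamma_m\le\Gamma:=\mathbf 1\{d(\omega)\le C\delta\kappa_{r+1}\}\ \kappa_{r+1}^{-2r\bar\alpha}\prod_{r<i\le r+t}\kappa_i^{-\bar\alpha}.$$

We claim that $\int\Gamma\varphi_0\,da\lesssim\delta^{\nu-rM}$. We may take $\delta$ small and work near a point $a^0$ of shape $R$. There are $\prod_kR_k$ *large* cells, of weight $\asymp1$. Each vanishing state $e$ has its own cell of weight $\asymp a_e$.

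First suppose that $\prod_kR_k>r$, so that $\kappa_{r+1}\asymp1/\delta$. Consider $1+|R|$ large cells together with the cells of the vanishing states. These are $1+t$ cells. Since $\kappa_i\le1/\delta$,

$$\prod_{r<i\le r+t}\kappa_i\gtrsim\delta^{r-1-|R|}\prod_e\langle a_e/\delta\rangle .$$

Also, $\int_0^1\langle a/\delta\rangle^{-\bar\alpha}a^{\alpha_e-1}da\lesssim\delta^{\alpha_e}\log(1/\delta)$. Up to logarithms, the integral is therefore bounded by $\delta$ to the power

$$\bar\alpha(r+1+|R|)+\sum_k\alpha_k(T_k-R_k)\ge r+1+\sum_k\alpha_k(T_k-1)>\nu-rM .$$

The strict inequality absorbs the logarithms.

Next suppose that $\prod_kR_k\le r$. Then $\delta\kappa_{r+1}$ is small near $a^0$. If the indicator is nonzero, each class must receive a large cell. So there are exactly $r$ large cells, and their weights are within $O(\delta\kappa_{r+1})$ of a permutation of $\pi$. In a small enough neighborhood this requires $R\in\mathcal C_0$.

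By (9), $\kappa_{r+1}\asymp\max_e\langle a_e/\delta\rangle$. Taking marginals of the large weights shows that, for fixed $a_e$, the admissible $\bar a$ have volume $\lesssim(\delta\kappa_{r+1})^{|R|}$. Since $|R|\le r-1$, at least one factor $\kappa_{r+1}^{-1}$ remains. The integral is thus

$$\lesssim\delta^{|R|}\prod_e\int_0^1\langle a_e/\delta\rangle^{-\bar\alpha-1/t}a_e^{\alpha_e-1}da_e\lesssim\delta^{|R|+\sum_e\alpha_e}\le\delta^{\nu-rM}.$$

This proves the claim. By (5),

$$V(\epsilon)\lesssim\epsilon^{\min(\nu,D)}\big(\log(1/\epsilon)\big)^{\mathbf 1\{\nu=D\}}.\tag{13}$$

*Lower bound on $V$.* If $\nu<D$, Lemma 6 matches (13). This covers case (ii), where $\nu\le rM+\bar\alpha t\le MN<D$.

So assume (i) and $\nu\ge D$. Let $R\in\mathcal C_0$ attain $\nu$. Since all $\alpha_k\le1$, the number of vanishing states is at least $\nu-rM-(r-1)$. By (12), this is at least $(D+1)/2$.

For each value $x'$ of $(x_2,\dots,x_N)$, choose a positive product distribution $f_{x'}$ close to the point mass at $x'$. These form a basis, so $q=\sum_{x'}g_{x'}\otimes f_{x'}$ with positive vectors $g_{x'}\in\mathbb R^{Y_1}$. Varying the $g_{x'}$ produces every direction in $\mathbb R^{D+1}$. There are at most $(D+1)/2$ terms. After splitting some of them, we obtain

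$$q=\sum_e\beta^0_ef(\cdot|z^0_e),\qquad\beta_e^0>0,\qquad\sum_e\beta_e^0=1,$$

with one positive table $z_e^0$ for each vanishing state. The derivative of $(\beta,z)\mapsto\sum_e\beta_ef(\cdot|z_e)$ at $(\beta^0,z^0)$ is onto $\mathbb R^{D+1}$.

Put $a_e=\tau\beta_e$. Let $\vartheta$ consist of the tables of the $r$ large cells and, for each hidden node, its distribution conditioned on the first $R_k$ states. Put $\vartheta=\vartheta^*+\tau\zeta$, where $\vartheta^*$ realizes $q$. Let $b'$ denote the other tables. Then $p-q=\tau G(\tau,\zeta,\beta,b')$, where $G$ is a polynomial map into the $D$-dimensional space of vectors with sum zero.

If every cell whose only vanishing state is $e$ has the table $z_e$, then

$$G(0,0,\beta,b')=\sum_e\beta_e\big(f(\cdot|z_e)-q\big).$$

So $G(0,\cdot)$ has an interior zero at which its derivative is onto. Near this zero, the prior density in $(\zeta,\beta,b')$ is $\asymp\tau^\nu$. By Proposition 4, each small $\tau\ge\epsilon$ contributes $\gtrsim\tau^\nu(\epsilon/\tau)^D$ to $V(\epsilon)$. Different dyadic values of $\tau$ give disjoint sets, because $\sum_e\beta_e$ is close to 1. Their sum matches (13), and Proposition 1 completes the proof. (End of Proof)

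(Proof of Theorem 2)

By Lemma 3 with $m=L$, and by (11),

$$V(\epsilon)\lesssim\epsilon^{rM/2}\int\mathbf 1\{d(\omega)\le C\epsilon\}\prod_i\langle\omega_i/\epsilon\rangle^{-M/2}\varphi_0(a)\,da.\tag{14}$$

Only neighborhoods of points with $d(\omega)=0$ contribute, and their shapes belong to $\mathcal C$. Thus (10) gives $V(\epsilon)\lesssim\epsilon^{rM/2+\Lambda^*}\log^t(1/\epsilon)$. Together with Lemma 6, this proves (c).

For each labelling, consider the polynomial map that sends $a$ to the class masses, and then to their $H$ marginals on the true hidden nodes. Its target has dimension $\sigma$. By Sard's theorem, almost every $a^*$ is a regular value of all these maps, restricted to all open faces of the space of $a$. Fix such an $a^*$.

Then $|R|\ge\sigma$ for every $R\in\mathcal C$. Moreover, near every $a^0$, uniformly in the $a_e$ and for all $h>0$,

$$\mathrm{vol}\{\bar a;\ d(\omega)\le h\}\lesssim h^\sigma.\tag{15}$$

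For labellings that realize $\pi$ at $a^0$, this is Proposition 4. The other labellings contribute nothing for small $h$. From (10), (14) and (15),

$$V(\epsilon)\lesssim\epsilon^{2\lambda}\log^{\Delta^*}(1/\epsilon).\tag{16}$$

If $H\le1$, regularity says that the map from $\bar a$ to the class masses is itself a submersion. So in the proof of Lemma 6, the volume $\epsilon^{|R|}$ can be replaced by $\epsilon^\sigma$. This matches (16).

If all $T_k=2$, every $R\in\mathcal C$ dominates a permutation $R'$ of $S$. The feasible set of the program for $R$ is contained in that for $R'$. Hence $\Lambda^*$ and $\Delta^*$ are attained together at such an $R'$. Since $|R'|=\sigma$, Lemma 6 matches (16). This proves (a).

The first statement of (b) also follows from Lemma 6 and (16). For the second, let $T$ be the common number of states and take $R\in\mathcal C$. Since $\Lambda$ is nondecreasing in $R$, we may lower $R$ until $|R|=\sigma=H(T-1)$. By convexity and symmetry, there is a minimizer with $s_{ki}=s_k$ for all $i>R_k$.

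Suppose that two entries, say $R_1$ and $R_2$, lie strictly between 1 and $T$. For fixed $(s_k)$, the objective is affine in each of them. The coefficient of $R_1R_2$ is

$$g(0)-g(s_1)-g(s_2)+g(s_1+s_2),\qquad g(v)=\frac M2\sum_{i_3,\dots,i_K}\Big(1-v-\sum_{k\ge3}s_{ki_k}\Big)_+ .$$

It is nonnegative because $g$ is convex. So the objective is concave along $(R_1+v,R_2-v)$, and we can move one entry to 1 or $T$ without increasing $\Lambda$. Repeating this ends at a permutation of $S$. (End of Proof)

(Proof of Theorem 3)

For $R=S$, the variables are $s_1,\dots,s_J$. With $s(I)=\sum_{k\in I}s_k$,

$$\Psi(s)=\alpha\sum_ks_k+\frac{rM}2\sum_{I\subset\{1,\dots,J\}}(1-s(I))_+ .$$

Let $\Psi_m$ be the same expression with only the sets of size at most $m$. We show that both functions have minimum $\Lambda=2\lambda-rM/2-H$, attained on sets of dimension $\Delta$.

Write $\alpha=A_{m-1}+\vartheta(A_m-A_{m-1})$ with $0<\vartheta\le1$. Use $(1-s(I))_+\ge c_I(1-s(I))$, where $c_I$ is $1$, $\vartheta$ or $0$ according as the size of $I$ is less than, equal to or greater than $m$. The terms linear in $s$ cancel, so both functions are at least $\frac{rM}2\sum_Ic_I$. Equality holds at $s_k=1/m$, which gives the stated minimum.

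If $\vartheta<1$, equality requires $s(I)=1$ for every set of size $m$. For $m<J$ this determines one point. For $m=J$ it gives a simplex of dimension $J-1$, all of whose points are minimizers. If $\vartheta=1$, equality holds on the whole cube $[1/(m+1),1/m]^J$.

If $\alpha>A_J$, take $m=J$. Then $\Psi=\Psi_J\ge LM/2+(\alpha-A_J)\sum_ks_k$, and $s=0$ is the only minimizer.

Lemma 6 now gives $V(\epsilon)\gtrsim\epsilon^{2\lambda}\log^\Delta(1/\epsilon)$.

For the reverse bound, apply Lemma 5 with $L_m$ in place of $m$, and work near a point $a^0$. If it has fewer than $r$ large cells, the indicator vanishes for small $\delta$. Otherwise, choose $H$ nodes whose two states are both positive at $a^0$. Let $\mathcal I$ be the set of cells in which at most $m$ of the other $J$ nodes are in state 2. It has $L_m$ elements. Since $\kappa_i\le1/\delta$,

$$\delta^{rM}\prod_{r<i\le L_m}\kappa_i^{-M/2}\le\delta^{rM/2}\prod_{i\le L_m}\kappa_i^{-M/2}\le\delta^{rM/2}\prod_{i\in\mathcal I}\langle\omega_i/\delta\rangle^{-M/2}.$$

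By (9), every $\kappa_i$ is comparable to a function of the $a_e$ and $\delta$ alone. Estimate (15) used no condition on $N$, and $\sigma=H\le2r$. So the indicator times $\kappa_{L_m+1}^{-2r}$ has integral $\lesssim\delta^H$ over $\bar a$.

The remaining integral over the $a_e$ is evaluated as in (10). Its objective is $\Psi_m$, restricted to $s_k=0$ for the nodes with no vanishing state. The restricted minimum is at least $\Lambda$. If it equals $\Lambda$, the minimizers have dimension at most $\Delta$. Therefore

$$\delta^{rM}\int\Gamma_{L_m}\varphi_0\,da\lesssim\delta^{2\lambda}\log^\Delta(2/\delta).$$

Finally, $2\lambda\le rM/2+H+\Psi_m(0)\le MN<D$ by (12). So the sum (5) is $\lesssim\epsilon^{2\lambda}\log^\Delta(1/\epsilon)$, and Proposition 1 completes the proof. (End of Proof)

## 5 Discussion & Conclusion

Let us compare Theorem 1 with the bound $F(n)\le\mu\log n+C$ of [15]. In our notation,

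$$\mu=\frac{rM+\sigma}2+\sum_k(T_k-S_k).$$

The exact coefficient (1) halves the second term and caps the total at $D/2$. For example, take 400 binary observable nodes, one true binary hidden node, and a learner with 1000 binary hidden nodes. Then $\mu=1399.5$, the exact coefficient is 900, and the BIC coefficient exceeds $2^{1000}$.

For $K=1$, Theorem 2 gives $2\lambda=rM+r-1+(T_1-r)\min(\alpha_1,M/2)$. Thus, under our conditions, the coefficient in the bound of [14] is exact for any number of redundant states.

Several hidden nodes produce two further effects. First, the true causes can be regrouped. For $S=(2,2)$, $T=(4,4)$ and a common $\alpha$, Theorem 1 has

$$\nu=4M+\min(2+4\alpha,\ 3+3\alpha).$$

For $\alpha<1$, the coefficient comes from the true factorization. For $\alpha>1$, it comes from merging both causes into one node.

Second, the single transition known for mixtures [8], [13], [14] becomes the sequence $A_1<\dots<A_J$. Between $A_{m-1}$ and $A_m$, the slope of $\lambda$ in $\alpha$ is $J/(2m)$. The optimum $s_k=1/m$ corresponds to redundant probabilities of order $n^{-1/(2m)}$, as in the example of Section 1.

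Some cases remain open. Our exact values require positive true probabilities, condition (A3), and many observable nodes, and we have not optimized the constants in the last requirement. For large hyperparameters and shapes outside Theorem 2(a) and (b), the coefficient is determined only to within $t/2$. In the cases solved here, the coefficients of both $\log n$ and $\log\log n$ in Theorems 1, 2(a) and 3 are the quantities required by the singular BIC of Drton and Plummer [3].
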